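\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\Train}{\mathsf{Train}}
\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tb}{\overline{\mathsf{T}}}
\newcommand{\Sp}{\mathsf{S}_\pi}
\newcommand{\Kp}{\mathsf{K}_\pi}
\newcommand{\Le}{\mathsf{L}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\bayes}{\widehat{\theta}_{\mathsf{B}}}
\newcommand{\de}{\,\mathrm{d}}

\title{A Single Parameter of the Prior Decides\\ When Memorization Helps or Harms}
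\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bayesian overparameterized linear model, Cheng and Barber showed that memorization is necessary when the noise variance is below the inverse Fisher information of the prior, and that overfitting is harmful when it is above the variance of the prior. They left the range in between open. We introduce one scale-dependent parameter of the prior that bounds the optimal training error from both sides, for every full-rank design, every prior with finite variance and every noise level, with constants free of the dimension. It gives necessary and sufficient conditions for both phenomena when the noise level is specified up to constant factors. Our upper bound is strictly smaller than theirs unless the noiseless response is an isotropic Gaussian. It comes from an optimal stability version of Stam's inequality in the Wasserstein distance, whose extremal priors are built from capacity-achieving codes.
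\end{abstract}

\section{Introduction}

How closely must an estimator fit its training data in order to predict well? Under some priors, every nearly optimal estimator fits the data far below the noise level, and \emph{memorization is necessary}. Under others, no nearly optimal estimator fits noticeably below the noise level, and \emph{overfitting is harmful}. We ask which property of the prior separates these cases in the linear model
\[
y=X\theta+\N(0,\sigma^2I_n),\qquad \theta\sim\pi \text{ on }\R^d,\qquad d\ge n.
\]

Cheng and Barber \cite{CB} give a sufficient condition for each case. Let $\mu$ be the law of $X\theta$, and let $\J_\pi=\J(\mu)$ and $\V_\pi$ be its Fisher information and its variance, both per coordinate. For priors with a positive differentiable density, they prove that the Bayes estimator satisfies
\begin{equation}\label{eq:CB}
\frac{\sigma^4}{\V_\pi+\sigma^2}\le\Train(\bayes)\le\frac{\sigma^4}{\J_\pi^{-1}+\sigma^2}.
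\end{equation}
So memorization is necessary if $\sigma^2\ll\J_\pi^{-1}$, and overfitting is harmful if $\sigma^2\gg\V_\pi$. They pose the range $\J_\pi^{-1}\le\sigma^2\le\V_\pi$ as an open question \cite[Sec.~2.4]{CB}. This range can be very wide. Rounding $\theta$ to a grid, however fine, makes $\J_\pi^{-1}$ zero, and one rare distant cluster makes $\V_\pi$ huge.

The remedy is to let the prior move a little before its Fisher information is measured. Write $\W$ for the quadratic Wasserstein distance per coordinate. We define the \emph{effective variance of $\pi$ at resolution $\delta\ge0$} by
\begin{equation}\label{eq:S}
\sqrt{\Sp(\delta)}=\sup_{\nu:\ \W(\mu,\nu)\le\delta}\Big\{\J(\nu)^{-1/2}-\W(\mu,\nu)\Big\}.
\end{equation}
This function starts at $\J_\pi^{-1}$, is nondecreasing, and never exceeds $\V_\pi$. We show that it can replace the parameters on \emph{both} sides of \eqref{eq:CB}. As a result, memorization is necessary at noise of order $\sigma$ exactly when $\sigma^2\ll\Sp(\delta)$ for all $\delta$ of order $\sigma$, and overfitting is harmful exactly when $\sigma^2\gg\Sp(\delta)$ for all such $\delta$.

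Two further results make this quantitative. We find the exact dimension-free tradeoff between the training error under one prior, the Fisher information of a second, and the distance between them. We also show that $\Sp$ determines the training error, averaged over noise levels up to $\sigma^2$, within a factor of four.

\subsection{Related work}

Benign overfitting results such as \cite{BLLT} show that interpolation can be harmless, while Ghosh and Belkin \cite{GB} bound its cost from below. Feldman \cite{Fel} showed that memorization can be necessary in classification. Cheng, Duchi and Kuditipudi \cite{CDK} did so in linear regression, and \cite{CB}, the work closest to ours, treats general smooth priors. For random designs and product priors, the Bayes error has exact asymptotic formulas \cite{RP,BKMMZ,LFSW}. Our results concern fixed designs, finite samples and arbitrary priors.

The Bayes training error equals $\sigma^2$ minus the minimum mean square error (MMSE) of a Gaussian channel. Wu and Verd\'u relate the small-noise MMSE to the information dimension \cite{WV11} and study its continuity in the input law \cite{WV12}. Barletta and Dytso \cite{BD} bound it for discrete inputs in terms of their probability masses. It is known that the MMSE of a capacity-achieving code jumps at the decoding threshold \cite{MGS,BS}, and that the output law of such a code is nearly Gaussian \cite{PV}. We use both facts to show that our bounds are optimal.

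Our upper bounds treat the heat flow as a gradient flow in Wasserstein space \cite{OV,AGS}. That theory already gives $\Train(\bayes)\le\sigma^4\J(\nu)+4\W(\mu,\nu)^2$ for every $\nu$. This is the regularization estimate of \cite[Sec.~4.3]{AGS}, which goes back, with its integrated form, to Brezis \cite{Bre}. It does not contain \eqref{eq:CB}, and it does not yield our necessary condition for harmful overfitting. For these we combine Stam's inequality with the dimensional inequalities of Erbar, Kuwada and Sturm \cite{EKS}. Our converse to the regularization estimate uses the time reversal of Brownian motion \cite{Fol}. The idea of building Wasserstein couplings from the reversed drift and its martingale structure appears in \cite{Leh,EMZ}, where the comparison is with a Gaussian law.

\section{Main results}\label{sec:main}

\subsection{Problem setup}

\paragraph{The model.} Throughout, $X\in\R^{n\times d}$ is fixed with rank $n\le d$, and $\pi$ is any prior with $\E\|\theta\|^2<\infty$. We do not assume that it has a density. We observe $y=X\theta+\sigma\tau$, where $\tau\sim\N(0,I_n)$ is independent of $\theta\sim\pi$.

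\paragraph{Training error and prediction error.} Following \cite{CB}, for a square-integrable estimator $\est=\est(y)$ and a positive definite test covariance $\Sigma$, let
\[
\Train(\est)=\tfrac1n\E\|X\est-y\|^2,\qquad \Pred_\Sigma(\est)=\E\|\Sigma^{1/2}(\est-\theta)\|^2,
\]
and let $\Cost_\Sigma(\est)$ be the excess of $\Pred_\Sigma(\est)$ over its infimum.

\paragraph{Parameters of the prior.} Let $\Ptwo$ be the set of laws on $\R^n$ with finite second moment, and let $\mu\in\Ptwo$ be the law of $X\theta$. The letter $\nu$ always denotes an element of $\Ptwo$. We set
\[
\W(\mu,\nu)^2=\inf_{S\sim\mu,\,S'\sim\nu}\tfrac1n\E\|S-S'\|^2,\qquad
\J(\nu)=\frac1n\int\frac{\|\nabla p\|^2}{p},\qquad
\V_\pi=\tfrac1n\E\|X\theta-\E X\theta\|^2 .
\]
Here $p$ is the density of $\nu$, and $\J(\nu)=\infty$ if $\nu$ has no weakly differentiable density. With $1/\infty=0$, the supremum in \eqref{eq:S} is nonnegative, since $\nu=\mu$ is allowed.

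\subsection{Reduction to the Bayes estimator}

Let $\bayes=\E[\theta\mid y]$, and write $\T(\sigma^2)=\Train(\bayes)$ for its training error at noise level $\sigma^2$. The following comparison uses only the Pythagorean and triangle inequalities in $L^2$, so it needs no density.

\begin{proposition}[{\cite[Sec.~2.2]{CB}}]\label{prop:compare}
Let $\lambda_\Sigma=\frac1n\|X\Sigma^{-1/2}\|^2$. Every estimator satisfies
\[
\Cost_\Sigma(\est)=\E\|\Sigma^{1/2}(\est-\bayes)\|^2\ge\lambda_\Sigma^{-1}\Big(\sqrt{\Train(\est)}-\sqrt{\T(\sigma^2)}\Big)^2 .
\]
\end{proposition}

\subsection{Bounds on the Bayes training error}

Our first theorem has the same function of the prior on both sides.

\begin{theorem}\label{thm:sandwich}
The function $\Sp$ is nondecreasing, and $\J_\pi^{-1}=\Sp(0)\le\Sp(\delta)\le\V_\pi$. For all $\sigma>0$ and $\delta\ge0$,
\begin{equation}\label{eq:sandwich}
\frac{\sigma^4}{\big(\sqrt{\Sp(\sigma)}+\sigma\big)^2}\ \le\ \T(\sigma^2)\ \le\ \max\Big\{\frac{\sigma^4}{\Sp(\delta)+\sigma^2},\ (4\delta\sigma^2)^{2/3}\Big\}.
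\end{equation}
Moreover, $\Sp(\delta)>\J_\pi^{-1}$ for every $\delta>0$, unless $\mu=\N(m,a^2I_n)$ for some $m\in\R^n$ and $a\ge0$.
\end{theorem}

The choice $\delta=0$ gives the upper bound in \eqref{eq:CB}. A small positive $\delta$ gives a strictly smaller bound at every noise level, except in the Gaussian case where \eqref{eq:CB} is already an equality. Neither the lower bound in \eqref{eq:sandwich} nor the constant $4$ can be improved uniformly in $n$ (Section~\ref{sec:code}).

The lower bound is the easy half, because adding noise is one of the perturbations allowed in \eqref{eq:S}. The upper bound must control all other perturbations. It follows from the exact answer to this question: if the training error under $\mu$ is large, how far is $\mu$ from every law of small Fisher information?

\begin{theorem}\label{thm:exact}
Let $\sigma>0$, $b>0$ and $0\le a\le b$. Put $r=\sqrt{a^2+\sigma^2}$, and define $\Delta\ge0$ by
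\[
\Delta^2=\min_{q\ge r}\Big\{(q-b)^2+\frac{2br(r-a)}{q}\Big\}-\sigma^2 .
\]
Then $\Delta=b-a$ if $(r-b)^2\ge b(b-a)$, and $0<\Delta<b-a$ otherwise. Furthermore:
\begin{enumerate}
\item[(i)] If $\T(\sigma^2)\ge\sigma^4/(a^2+\sigma^2)$ and $\J(\nu)\le b^{-2}$, then $\W(\mu,\nu)\ge\Delta$.
\item[(ii)] For any sequence of designs with $n\to\infty$, there are priors with $\T(\sigma^2)\to\sigma^4/(a^2+\sigma^2)$ and $\limsup\W(\mu,\N(0,b^2I_n))\le\Delta$.
\end{enumerate}
\end{theorem}

When $a<b$, the upper bound in \eqref{eq:CB}, which is Stam's inequality, says only that the distance in (i) is nonzero. Theorem~\ref{thm:exact} gives its optimal dimension-free value.

When memorization is necessary, one also wants the order of magnitude of the training error. Define
\[
\Tb(\sigma^2)=\int_0^{\sigma^2}\frac{\T(t)}{t}\de t,\qquad
\Kp(\sigma^2)=\inf_{\delta\ge0}\Big\{\frac{\sigma^4}{(\sqrt{\Sp(\delta)}+\delta)^2}+4\delta^2\Big\}.
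\]
Thus $\Tb(\sigma^2)/\sigma^2$ is the average of the relative training error $\T(t)/t$ over $0<t<\sigma^2$.

\begin{theorem}\label{thm:average}
For every $\sigma>0$, we have $\Kp(\sigma^2)=\inf_\nu\{\sigma^4\J(\nu)+4\W(\mu,\nu)^2\}$ and
\begin{equation}\label{eq:average}
\T(\sigma^2)\le2\,\Tb(\sigma^2)\le\Kp(\sigma^2)\le8\,\Tb(\sigma^2).
\end{equation}
Consequently,
\begin{equation}\label{eq:sup}
\frac18\sup_{0<t\le\sigma^2}\frac{\Kp(t)}{t}\le\sup_{0<t\le\sigma^2}\frac{\T(t)}{t}\le\sup_{0<t\le\sigma^2}\frac{\Kp(t)}{t}.
\end{equation}
\end{theorem}

The first two inequalities in \eqref{eq:average} are the gradient-flow estimates mentioned above. The new part is the last one, which says that a small training error can arise \emph{only} from closeness to a law of small Fisher information. The averaging cannot be removed in general, but it can for log-concave priors (Section~\ref{sec:mono}).

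\subsection{The tradeoff for arbitrary estimators}

Collect the bounds above into two thresholds,
\begin{align*}
\T_-&=\frac{\sigma^4}{\min\{\V_\pi+\sigma^2,\ (\sqrt{\Sp(\sigma)}+\sigma)^2\}},\\
\T_+&=\min\Big\{\Kp(\sigma^2),\ \inf_{\delta\ge0}\max\Big\{\frac{\sigma^4}{\Sp(\delta)+\sigma^2},\,(4\delta\sigma^2)^{2/3}\Big\}\Big\}.
\end{align*}
The interval $[\T_-,\T_+]$ lies inside the interval in \eqref{eq:CB}. The next result therefore contains the tradeoff theorem of \cite[Sec.~2.4]{CB}.

\begin{theorem}\label{thm:tradeoff}
For every $\sigma>0$, every positive definite $\Sigma$ and every estimator $\est$:
\begin{align*}
\text{if }\Train(\est)\ge\T_+,&\quad\text{then }\Cost_\Sigma(\est)\ge\lambda_\Sigma^{-1}\Big(\sqrt{\Train(\est)}-\sqrt{\T_+}\Big)^2;\\
\text{if }\Train(\est)\le\T_-,&\quad\text{then }\Cost_\Sigma(\est)\ge\lambda_\Sigma^{-1}\Big(\sqrt{\T_-}-\sqrt{\Train(\est)}\Big)^2.
\end{align*}
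\end{theorem}

\begin{proof}
Theorems~\ref{thm:sandwich} and~\ref{thm:average}, with Lemma~\ref{lem:heat}(a,b), give $\T_-\le\T(\sigma^2)\le\T_+$. Now apply Proposition~\ref{prop:compare}.
\end{proof}

We can now characterize the two phenomena. Consider any sequence of problems, along which $n,d,X,\Sigma,\pi$ and $\sigma$ may all vary. Call a sequence of estimators \emph{nearly optimal} if $\lambda_\Sigma\Cost_\Sigma(\est)=o(\sigma^2)$. We say that
\begin{itemize}
\item \textbf{memorization is necessary} at level $\sigma$ if every nearly optimal sequence has $\Train(\est)=o(\sigma^2)$;
\item \textbf{overfitting is harmful} at level $\sigma$ if every nearly optimal sequence has $\Train(\est)\ge\sigma^2-o(\sigma^2)$.
\end{itemize}
Either property holds \emph{at scale $\sigma$} if it holds at level $c\sigma$ for every fixed $c>0$.

\begin{corollary}\label{cor:mem}
The following are equivalent:
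\begin{enumerate}
\item[(i)] memorization is necessary at scale $\sigma$;
\item[(ii)] $\Sp(c\sigma)/\sigma^2\to\infty$ for every fixed $c>0$;
\item[(iii)] there are laws $\nu$ with $\W(\mu,\nu)=o(\sigma)$ and $\sigma^2\J(\nu)\to0$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:harm}
Overfitting is harmful at scale $\sigma$ if and only if $\Sp(c\sigma)/\sigma^2\to0$ for every fixed $c>0$. At the single level $\sigma$, the condition $\Sp(\sigma)=o(\sigma^2)$ is sufficient, and $\Sp(\sigma/5)=o(\sigma^2)$ is necessary.
\end{corollary}

Neither corollary restricts the position of $\sigma^2$ relative to $\J_\pi^{-1}$ and $\V_\pi$. There is also a mixed case. If $\Sp(\sigma/5)$ and $\Sp(\sigma)$ are both of order $\sigma^2$, then \eqref{eq:sandwich} keeps $\T(\sigma^2)/\sigma^2$ away from $0$ and $1$, and a nearly optimal estimator must fit part of the noise but not all of it.

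\section{Examples in the intermediate range}\label{sec:examples}

Any nearby smooth law gives a lower bound on $\Sp$. Any approximation of low entropy gives an upper bound (Lemma~\ref{lem:compress}). Neither requires computing a posterior. In the first two examples, $n\to\infty$ and
\begin{equation}\label{eq:design}
\frac dn\to\gamma\in(1,\infty),\qquad \frac{\|X\|_F^2}{nd}\to1,\qquad \frac1n\operatorname{Tr}\big((XX^\top/d)^{-1}\big)\to\frac{\gamma}{\gamma-1}.
\end{equation}
These limits hold almost surely for the i.i.d.\ designs of \cite[Sec.~3]{CB}.

\subsection{Approximately sparse prior}

Take the prior of \cite[Sec.~3.3]{CB}. For fixed $\eta\in(0,1)$, it is the law of $\theta_1+\theta_2$ with independent summands. The vector $\theta_1$ has i.i.d.\ $\N(0,(1-\eta)/K)$ entries on a uniformly random support of size $K$, and $\theta_2\sim\N(0,\eta I_d/d)$. Here $\V_\pi\to1$, so \eqref{eq:CB} shows that overfitting is harmful only for $\sigma^2\gg1$.

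\begin{proposition}\label{prop:sparse}
Assume \eqref{eq:design} and $K/n\to0$. For every fixed $\delta\ge0$,
\[
\eta(1-1/\gamma)\le\liminf\Sp(\delta)\le\limsup\Sp(\delta)\le\eta .
\]
In particular, $\liminf\T(\sigma^2)\ge\sigma^4/(\sqrt\eta+\sigma)^2$ for every fixed $\sigma>0$.
\end{proposition}

So there is a single threshold, of order $\eta$, and overfitting is harmful as soon as $\sigma^2\gg\eta$.

\subsection{Quantized Gaussian prior}

Fix $\kappa>0$ and draw $\theta'\sim\N(0,I_d/d)$. Obtain $\theta$ by rounding each coordinate to one of its two neighbors in $(\kappa/\sqrt d)\mathbb Z$, independently and without bias. Then $\J_\pi=\infty$, and the upper bound in \eqref{eq:CB} is trivial.

\begin{proposition}\label{prop:quant}
Under \eqref{eq:design}, $\limsup\T(\sigma^2)\le\frac{\gamma}{\gamma-1}\sigma^4+\kappa^2$ for every fixed $\sigma>0$.
\end{proposition}

Memorization is thus necessary for $\kappa\ll\sigma\ll1$, although the prior is discrete.

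\subsection{Codebook priors}\label{sec:code}

Finally, let $X\theta$ be a uniformly chosen word of a capacity-achieving code plus an independent Gaussian vector.

\begin{proposition}\label{prop:code}
Fix $a\ge0$, $V\ge a^2$ and $t_0>0$, and put $r=\sqrt{a^2+t_0}$ and $q=\sqrt{V+t_0}$. For any sequence of designs with $n\to\infty$, there are priors with $\J_\pi^{-1}\to a^2$, $\V_\pi\to V$ and
\begin{equation}\label{eq:jump}
\T(\sigma^2)\to\begin{cases}\sigma^4/(a^2+\sigma^2),&\sigma^2\le t_0,\\ \sigma^4/(V+\sigma^2),&\sigma^2>t_0.\end{cases}
\end{equation}
For every $b>0$, these priors also satisfy
\begin{equation}\label{eq:codeW}
\limsup\W\big(\mu,\N(0,b^2I_n)\big)^2\le(q-b)^2+\frac{2br(r-a)}{q}-t_0 .
\end{equation}
\end{proposition}

The training error drops from the upper bound of \eqref{eq:CB} to the lower bound at a location $t_0$ that we are free to choose. Hence $\J_\pi$ and $\V_\pi$ alone cannot settle the intermediate range. The same priors show that \eqref{eq:sandwich} is sharp.

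\begin{corollary}\label{cor:sharp}
The upper bound in \eqref{eq:sandwich} fails for some prior if $4$ is replaced by any smaller constant. For each $u\in(0,1)$, there is a sequence of problems along which both $\T(\sigma^2)$ and its lower bound in \eqref{eq:sandwich} equal $(u+o(1))\sigma^2$.
\end{corollary}

\section{Following the training error across noise levels}\label{sec:flow}

Write $\mu_t=\mu*\N(0,tI_n)$ for the law of $y$ at noise variance $t$, write $p_t$ for its density, and let $J(t)=\J(\mu_t)$.

\subsection{Tweedie's formula and time reversal}

Tweedie's formula gives $\T(t)=t^2J(t)$. The usual bound $\W(\mu,\mu_t)\le\frac12\int_0^t\sqrt{\T(s)}\,s^{-1}\de s$ adds up the displacements made at different noise scales. Theorem~\ref{thm:average} requires adding their \emph{squares}, which the next inequality allows.

\begin{proposition}\label{prop:reversal}
For every $\mu\in\Ptwo$ and $t>0$,
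\[
\W(\mu,\mu_{2t})^2\le2\int_0^tsJ(s)\de s=2\,\Tb(t).
\]
\end{proposition}

Equality holds for a point mass. The proof runs a Brownian motion from $X\theta$ for time $t$ and then runs it backward with the drift removed. The endpoint has law $\mu_{2t}$, and it differs from $X\theta$ by the integral of a martingale.

\subsection{Monotonicity and low-noise rates}\label{sec:mono}

Section~4.2 of \cite{CB} states that $\T$ is nondecreasing whenever $\J_\pi<\infty$. This statement is incorrect. With $X=I_n$ and $0<a^2<V$, the priors of Proposition~\ref{prop:code} have smooth positive densities and finite Fisher information, and by \eqref{eq:jump} they violate it for large $n$. The argument in \cite{CB} replaces the conditional second moment of the noise given $y$ by the unconditional one. The main theorems of that paper do not depend on this statement.

The same priors show that $\Kp(\sigma^2)$ is not bounded by any universal multiple of $\T(\sigma^2)$. Indeed, for $a=0$ we have $\liminf\Tb(2t_0)\ge t_0$, while $\lim\T(2t_0)$ tends to zero as $V\to\infty$. There are two useful settings in which the average can be dropped.

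\begin{proposition}\label{prop:pointwise}
\begin{enumerate}
\item[(i)] If $\pi$ is log-concave, then $\frac18\Kp(\sigma^2)\le\T(\sigma^2)\le\Kp(\sigma^2)$ for every $\sigma>0$.
\item[(ii)] Fix any $X$ and $\pi$, and let $2<\beta\le4$. Then $\T(\sigma^2)=O(\sigma^\beta)$ as $\sigma\to0$ if and only if $\liminf_{\delta\to0}\delta^{2-8/\beta}\,\Sp(\delta)>0$.
\end{enumerate}
\end{proposition}

Part (ii) extends the $O(\sigma^4)$ rate of \cite{CB} to priors with infinite Fisher information.

\section{Discussion}

The Fisher information criterion of \cite{CB} becomes necessary as well as sufficient once the prior may be perturbed below the noise scale, and the same perturbed quantity decides when overfitting is harmful. Theorems~\ref{thm:sandwich}--\ref{thm:average} involve only the law of the noiseless responses. Their bounds therefore apply to the posterior mean in any regression model with Gaussian noise, linear or not.

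Some questions remain. Our conditions concern noise levels up to constant factors, and they do not locate a jump such as \eqref{eq:jump} exactly. We do not know the best constant in the last inequality of \eqref{eq:average}; a point mass shows that it is at least $4$. The proofs also rely on the noise being Gaussian.

\appendix

\section{Technical lemmas}

We state the published results that we use, in our normalization. Let $h$ denote differential entropy, and put $\Le(\nu)=\exp(h(\nu)/n)$. For the first lemma, see \cite{Efr} for (a), \cite{DCT} for (b) and (c), \cite{OV,AGS} for (d), and \cite{Vil} for (e).

\begin{lemma}[Heat flow]\label{lem:heat}
Let $S\sim\mu\in\Ptwo$ have variance $\V_\pi$ per coordinate. For $t>0$, let $Y=S+\sqrt t\,Z$, where $Z\sim\N(0,I_n)$ is independent of $S$.
\begin{enumerate}
\item[(a)] (Tweedie.) $\E[S\mid Y]=Y+t\nabla\log p_t(Y)$ and $\operatorname{Cov}(S\mid Y)=tI_n+t^2\nabla^2\log p_t(Y)$. Hence
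\[
\T(t)=t^2J(t)=t-\tfrac1n\E\|S-\E[S\mid Y]\|^2,\qquad J(t)=-\tfrac1n\E\operatorname{Tr}\nabla^2\log p_t(Y).
\]
\item[(b)] (Stam and Cram\'er--Rao.) Convolution does not increase $\J$. The function $v(t)=1/J(t)-t$ is nondecreasing, and $\J(\mu)^{-1}\le v(t)\le\V_\pi$.
\item[(c)] (De Bruijn and entropic isoperimetry.) $\frac{\mathrm d}{\mathrm dt}\log\Le(\mu_t)=J(t)/2$. If $\J(\nu)<\infty$, then $h(\nu)$ is finite and $\J(\nu)^{-1/2}\le\Le(\nu)/\sqrt{2\pi e}$.
\item[(d)] $\W(\mu,\mu_t)\le\frac12\int_0^t\sqrt{J(s)}\de s$.
\item[(e)] $J'(t)=-\frac1n\E\|\nabla^2\log p_t(Y)\|_F^2$.
\end{enumerate}
\end{lemma}

We keep the notation $v(t)$, so that $\T(t)=t^2/(v(t)+t)$. Applying (b) and (d) to any $\nu\in\Ptwo$, with $b=\J(\nu)^{-1/2}\ge0$ and $\nu_t=\nu*\N(0,tI_n)$, gives
\begin{equation}\label{eq:flow}
\J(\nu_t)^{-1/2}\ge\sqrt{b^2+t},\qquad \W(\nu,\nu_t)\le\sqrt{b^2+t}-b .
\end{equation}

The next lemma consists of the dimensional HWI inequality and the evolution variational inequality of \cite[Sec.~3]{EKS}, for $\R^n$ with curvature $K=0$ and dimension $N=n$. The time variable in \cite{EKS} is $t/2$.

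\begin{lemma}[Erbar--Kuwada--Sturm]\label{lem:EKS}
Let $\mu,\nu\in\Ptwo$ with $\J(\nu)<\infty$. For every $t>0$,
\begin{align}
\Le(\mu_t)&\le\Le(\nu)\Big(1+\W(\mu_t,\nu)\sqrt{\J(\nu)}\Big),\label{eq:HWI}\\
\W(\mu_t,\nu)^2-\W(\mu,\nu)^2&\le\int_0^t\Big(1-\frac{\Le(\nu)}{\Le(\mu_s)}\Big)\de s.\label{eq:EVI}
\end{align}
\end{lemma}

The last two results are needed only for the codebook priors. The first is Shannon's theorem for the Gaussian channel \cite[Ch.~9]{CT}, with a diagonal choice of rates.

\begin{lemma}[Shannon]\label{lem:shannon}
For $P\ge0$ and $r>0$, there are finite sets $\mathcal C_n\subset\{x\in\R^n:\|x\|^2\le nP\}$ with $\frac1n\log|\mathcal C_n|\to\frac12\log(1+P/r^2)$ such that a uniform element $U$ of $\mathcal C_n$ can be decoded from $U+rZ$ with error probability tending to zero.
\end{lemma}

\begin{lemma}[Talagrand \cite{Tal}]\label{lem:tal}
For $q>0$ and $\nu\in\Ptwo$, we have $n\,\W(\nu,\N(0,q^2I_n))^2\le2q^2\,\mathrm{KL}(\nu\,\|\,\N(0,q^2I_n))$.
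\end{lemma}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{Part I: The value of $\Delta$.} For $z>a$ and $q>0$, define
\[
f_z(q)=(q-b)^2+\frac{2bz(z-a)}{q}-(z^2-a^2),
\]
so that $\Delta^2=\min_{q\ge r}f_r(q)$. The function $f_z$ is convex, and direct calculation gives
\begin{gather}
f_z(q)=\Big(1-\frac bq\Big)^2(q^2-z^2)+\Big(a-\frac{bz}{q}\Big)^2,\label{eq:squares}\\
f_z(z)=(b-a)^2,\qquad f_z'(z)=\frac2z\big[(z-b)^2-b(b-a)\big].\label{eq:endpoint}
\end{gather}
By \eqref{eq:squares}, $f_r\ge0$ on $[r,\infty)$, so $\Delta$ is well defined. If $(r-b)^2\ge b(b-a)$, then $f_r'(r)\ge0$, and $\Delta=b-a$. Otherwise $a<b$ and $f_r'(r)<0$, so $\Delta<b-a$. In this case $\Delta>0$, because a zero of \eqref{eq:squares} with $z=r\le q$ needs $q\in\{r,b\}$ and $a=br/q$, which forces $a=b$ or $a=r$.

\paragraph{Part II: A bound at each smaller noise level.} Assume the hypotheses of (i). They give $v(\sigma^2)\le a^2$, so $J(s)\ge1/(a^2+s)$ for all $0<s\le\sigma^2$ by Lemma~\ref{lem:heat}(b). Fix $z\in(a,r]$, and put $t=z^2-a^2\le\sigma^2$ and $w=\W(\mu_t,\nu)$. For $0<s\le t$, inequality \eqref{eq:HWI} and de Bruijn's identity give
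\[
\frac{\Le(\nu)}{\Le(\mu_s)}=\frac{\Le(\nu)}{\Le(\mu_t)}\exp\Big(\frac12\int_s^tJ(u)\de u\Big)\ge\frac{b}{b+w}\cdot\frac{z}{\sqrt{a^2+s}} .
\]
Insert this into \eqref{eq:EVI}. Since $\int_0^t(a^2+s)^{-1/2}\de s=2(z-a)$, we obtain
\begin{equation}\label{eq:key}
\W(\mu,\nu)^2\ge w^2+\frac{2bz(z-a)}{b+w}-t=f_z(b+w)\ge\min_{q>0}f_z(q).
\end{equation}

\paragraph{Part III: Choosing the level.} If $a=b$, then $\Delta=0$ and there is nothing to prove. Let $a<b$.

Suppose first that $(r-b)^2\le b(b-a)$, and take $z=r$. Since $f_r'(r)\le0$, the convex function $f_r$ attains its minimum over $(0,\infty)$ in $[r,\infty)$. So \eqref{eq:key} gives $\W(\mu,\nu)\ge\Delta$.

Suppose next that $(r-b)^2>b(b-a)$. Then $r>b$, since $a<r\le b$ would give $(b-r)^2\le(b-a)^2\le b(b-a)$. Therefore $z=b+\sqrt{b(b-a)}$ lies in $(a,r)$. By \eqref{eq:endpoint}, $f_z'(z)=0$, and \eqref{eq:key} gives $\W(\mu,\nu)^2\ge f_z(z)=(b-a)^2=\Delta^2$. This proves (i).

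For (ii), let $q\ge r$ attain the minimum that defines $\Delta$, and apply Proposition~\ref{prop:code} with $t_0=\sigma^2$ and $V=q^2-\sigma^2$. Part (ii) is not used in the proof of that proposition or of Theorem~\ref{thm:sandwich}. \qed

\subsection{Proof of Theorem~\ref{thm:sandwich}}

We begin with an upper bound on the effective variance.

\begin{lemma}\label{lem:compress}
Let $U$ be a discrete random vector in $\R^n$, jointly distributed with $\theta$, with Shannon entropy $H<\infty$. Let $D=\frac1n\E\|X\theta-U\|^2<\infty$. Then $\sqrt{\Sp(\delta)}\le e^{H/n}(\sqrt D+\delta)-\delta$.
\end{lemma}

\begin{proof}
Laws with $\J(\nu)=\infty$ contribute at most zero to \eqref{eq:S}. So let $\J(\nu)<\infty$ and $w=\W(\mu,\nu)\le\delta$. Realize $S'\sim\nu$ on the same space as $(\theta,U)$, optimally coupled with $X\theta$. Then $\frac1n\E\|S'-U\|^2\le(\sqrt D+w)^2$. Since the Gaussian law maximizes entropy for a given second moment,
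\[
h(\nu)\le H+h(S'-U\mid U)\le H+\tfrac n2\log\big(2\pi e(\sqrt D+w)^2\big).
\]
By Lemma~\ref{lem:heat}(c), $\J(\nu)^{-1/2}-w\le e^{H/n}(\sqrt D+w)-w$. The right side is nondecreasing in $w$.
\end{proof}

\paragraph{Part I: The range of $\Sp$ and the lower bound.} Monotonicity and $\Sp(0)=\J_\pi^{-1}$ follow from the definition. Lemma~\ref{lem:compress} with the constant $U=\E X\theta$ gives $\Sp(\delta)\le\V_\pi$. Since $\W(\mu,\mu_{\sigma^2})\le\sigma$, we have $J(\sigma^2)^{-1/2}\le\sqrt{\Sp(\sigma)}+\sigma$. Together with $\T(\sigma^2)=\sigma^4J(\sigma^2)$, this is the lower bound.

\paragraph{Part II: The upper bound.} Put $a=\sqrt{v(\sigma^2)}$, $r=\sqrt{a^2+\sigma^2}$ and $\rho=r-a$. Then $\T(\sigma^2)=\sigma^4/r^2$ and $\sigma^2=\rho(2r-\rho)$. With $x=\rho/r\in(0,1]$, this gives
\begin{equation}\label{eq:cubic}
\frac{\T(\sigma^2)^{3/2}}{\sigma^2}=\frac{\sigma^4}{r^3}=\frac{\rho^2}{r+\rho}\,(1+x)(2-x)^2\le\frac{4\rho^2}{r+\rho},
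\end{equation}
because $(1+x)(2-x)^2=4-3x^2+x^3\le4$.

Suppose that $\T(\sigma^2)>\sigma^4/(\Sp(\delta)+\sigma^2)$, that is, $a<\sqrt{\Sp(\delta)}$. Then some $\nu$ has $w=\W(\mu,\nu)\le\delta$ and $\J(\nu)^{-1/2}>a+w$. For each $b\in(a+w,\J(\nu)^{-1/2}]$, Theorem~\ref{thm:exact}(i) gives $\Delta\le w<b-a$, and therefore $(r-b)^2<b(b-a)$. Letting $b\downarrow a+w$ yields $(\rho-w)^2\le(a+w)w$. This rearranges to $\rho^2\le w(r+\rho)$. By \eqref{eq:cubic}, $\T(\sigma^2)^{3/2}\le4\delta\sigma^2$, as required.

\paragraph{Part III: Strict improvement.} Let $b=\J_\pi^{-1/2}$, and suppose that $\Sp(\delta)=b^2$ for some $\delta>0$. Put $t=\delta^2$. The law $\mu_t$ is allowed in \eqref{eq:S}, so \eqref{eq:flow} gives
\[
b\ge\sqrt{v(t)+t}-\big(\sqrt{b^2+t}-b\big).
\]
Thus $v(t)\le b^2$, and $v\equiv b^2$ on $(0,t]$ by Lemma~\ref{lem:heat}(b). Hence $J'(s)=-J(s)^2$ for $0<s<t$. By Lemma~\ref{lem:heat}(a,e),
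\[
\frac1n\int\big\|\nabla^2\log p_s+J(s)I_n\big\|_F^2\de\mu_s=-J'(s)-J(s)^2=0 .
\]
So $\mu_s=\N(m,(b^2+s)I_n)$ for some $m$. Dividing characteristic functions gives $\mu=\N(m,b^2I_n)$. \qed

\subsection{Proof of Theorem~\ref{thm:average}}

\paragraph{Part I: The formula for $\Kp$.} It suffices to show that
\[
\sup_{\W(\mu,\nu)\le\delta}\J(\nu)^{-1/2}=\sqrt{\Sp(\delta)}+\delta .
\]
The inequality ``$\le$'' is immediate from \eqref{eq:S}. For the reverse, let $w=\W(\mu,\nu)\le\delta$ and $b=\J(\nu)^{-1/2}$. Choose $u\ge0$ with $\sqrt{b^2+u}=b+\delta-w$. By \eqref{eq:flow}, $\W(\mu,\nu_u)\le\delta$ and $\J(\nu_u)^{-1/2}\ge(b-w)+\delta$. Now take the supremum over $\nu$.

\paragraph{Part II: The first two inequalities.} Let $t=\sigma^2$. Since $J$ is nonincreasing, $\Tb(t)=\int_0^tsJ(s)\de s\ge t^2J(t)/2=\T(t)/2$.

Next let $\J(\nu)<\infty$ and $w=\W(\mu_t,\nu)$. Using $1-1/x\le\log x$, then \eqref{eq:HWI} and de Bruijn's identity, we find
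\[
1-\frac{\Le(\nu)}{\Le(\mu_s)}\le\log\frac{\Le(\mu_t)}{\Le(\nu)}-\log\frac{\Le(\mu_t)}{\Le(\mu_s)}\le w\sqrt{\J(\nu)}-\frac12\int_s^tJ(u)\de u .
\]
Integrate over $0<s<t$ and apply \eqref{eq:EVI}. This gives
\[
\tfrac12\Tb(t)\le\W(\mu,\nu)^2+tw\sqrt{\J(\nu)}-w^2\le\W(\mu,\nu)^2+\tfrac14t^2\J(\nu),
\]
and hence $2\Tb(t)\le\Kp(t)$.

\paragraph{Part III: The last inequality.} Take $\nu=\mu_t$. Proposition~\ref{prop:reversal} gives $\W(\mu,\mu_t)^2\le2\Tb(t/2)$. Monotonicity of $J$ gives $\Tb(t)-\Tb(t/2)\ge\frac38t^2J(t)$. Therefore
\[
\Kp(t)\le\tfrac83\big(\Tb(t)-\Tb(t/2)\big)+8\,\Tb(t/2)\le8\,\Tb(t).
\]
Finally, \eqref{eq:sup} follows from \eqref{eq:average} and $\Tb(t)/t\le\sup_{0<s\le t}\T(s)/s$. \qed

\subsection{Proofs of Corollaries~\ref{cor:mem} and~\ref{cor:harm}}

By Proposition~\ref{prop:compare}, every nearly optimal sequence has $\sqrt{\Train(\est)}=\sqrt{\T(\sigma^2)}+o(\sigma)$. The Bayes estimator is itself nearly optimal, and $0\le\T(t)\le t$. So memorization is necessary at level $\sigma$ exactly when $\T(\sigma^2)/\sigma^2\to0$, and overfitting is harmful at level $\sigma$ exactly when $\T(\sigma^2)/\sigma^2\to1$.

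\paragraph{Corollary~\ref{cor:mem}.} The lower bound in \eqref{eq:sandwich} at level $c\sigma$ shows that (i) implies (ii). Under (ii), the upper bound at level $c\sigma$ with $\delta=\epsilon c\sigma$ gives $\limsup\T(c^2\sigma^2)/(c^2\sigma^2)\le(4\epsilon)^{2/3}$ for each $\epsilon>0$. This proves (i).

By the formula for $\Kp$ in Theorem~\ref{thm:average}, condition (iii) is equivalent to $\Kp(\sigma^2)=o(\sigma^2)$. It implies (i), since $\T(c^2\sigma^2)\le\Kp(c^2\sigma^2)\le\max\{1,c^4\}\Kp(\sigma^2)$. Conversely, under (i), dominated convergence gives
\[
\frac{\Kp(\sigma^2)}{\sigma^2}\le8\int_0^1\frac{\T(x\sigma^2)}{x\sigma^2}\de x\to0 .
\]

\paragraph{Corollary~\ref{cor:harm}.} If $\Sp(\sigma)=o(\sigma^2)$, the lower bound in \eqref{eq:sandwich} gives $\T(\sigma^2)/\sigma^2\to1$. Conversely, suppose that $\T(\sigma^2)/\sigma^2\to1$, and take $\delta=\sigma/5$. The second term of the maximum in \eqref{eq:sandwich} is $(4/5)^{2/3}\sigma^2$, which is eventually smaller than $\T(\sigma^2)$. So $\T(\sigma^2)\le\sigma^4/(\Sp(\sigma/5)+\sigma^2)$ eventually, and $\Sp(\sigma/5)=o(\sigma^2)$. Applying both implications at every level $c\sigma$ proves the equivalence. \qed

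\section{Proofs for Section~\ref{sec:examples}}

\subsection{Proof of Proposition~\ref{prop:sparse}}

The law $\mu$ is a convolution with $\N(0,\eta XX^\top/d)$. Hence $\J_\pi\le\frac1{\eta n}\operatorname{Tr}((XX^\top/d)^{-1})$, and $\Sp(\delta)\ge\J_\pi^{-1}$ gives the lower bound.

Fix $\epsilon>0$. Let $\widetilde\theta$ be $\theta_1$ with each entry rounded to the nearest multiple of $\epsilon/\sqrt K$, and let $U=X\widetilde\theta$. The entropy of $U$ is at most $K\log(ed/K)+C_\epsilon K=o(n)$, where $C_\epsilon$ is the entropy of $\N(0,1-\eta)$ rounded to $\epsilon\mathbb Z$. The law of $\theta-\widetilde\theta$ is invariant under permutations and sign changes of the coordinates. Its second moment matrix is therefore a multiple of $I_d$, with trace at most $\eta+\epsilon^2$. So $D\le(\eta+\epsilon^2)\|X\|_F^2/(nd)$ in Lemma~\ref{lem:compress}, and $\limsup\Sp(\delta)\le\eta+\epsilon^2$. Let $\epsilon\to0$. The last claim follows from \eqref{eq:sandwich}. \qed

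\subsection{Proof of Proposition~\ref{prop:quant}}

Let $\nu=\N(0,XX^\top/d)$ be the law of $X\theta'$, so that $\J(\nu)\to\gamma/(\gamma-1)$. Given $\theta'$, the rounding errors are independent and centered, with variances at most $\kappa^2/(4d)$. Hence $4\W(\mu,\nu)^2\le\kappa^2\|X\|_F^2/(nd)$. Apply Theorem~\ref{thm:average}. \qed

\subsection{Proof of Proposition~\ref{prop:code}}

Let $P=V-a^2=q^2-r^2$, and let $U$ be uniform on the code of Lemma~\ref{lem:shannon}. Put $S=U+aZ$ with an independent $Z\sim\N(0,I_n)$. Let $\pi$ be the law of $X^\top(XX^\top)^{-1}S$. Then $\mu$ is the law of $S$, and $\mu_{t_0}$ is the law of $Y=U+rZ$. Also $\J_\pi^{-1}\ge a^2$ and $\V_\pi\le V$.

\paragraph{Part I: Noise levels up to $t_0$.} The quantity $\frac1n\E\|U-\E[U\mid Y]\|^2$ is at most $4P$ times the decoding error probability, so it tends to zero. Lemma~\ref{lem:heat}(a), applied to $U$ at noise variance $r^2$, gives $\J(\mu_{t_0})\to r^{-2}$. Thus $v(t_0)\to a^2$. For $t\le t_0$ we have $a^2\le\J_\pi^{-1}\le v(t)\le v(t_0)$. This proves $\J_\pi^{-1}\to a^2$ and the first line of \eqref{eq:jump}.

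\paragraph{Part II: The distance to a Gaussian.} By Fano's inequality, the mutual information satisfies $I(U;Y)/n\to\log(q/r)$. Since $h(Y)=I(U;Y)+\frac n2\log(2\pi er^2)$ and $\E\|Y\|^2\le nq^2$,
\[
\mathrm{KL}\big(\mu_{t_0}\,\|\,\N(0,q^2I_n)\big)\le n\log(q/r)-I(U;Y)=o(n).
\]
By Lemma~\ref{lem:tal}, $\delta_n=\W(\mu_{t_0},\N(0,q^2I_n))\to0$. The law of $(b/q)Y$ is thus within $b\delta_n/q$ of $\N(0,b^2I_n)$. Using the same $U$ and $Z$ in $S$ and $Y$, we have
\[
\frac1n\E\Big\|S-\frac bqY\Big\|^2\le\Big(1-\frac bq\Big)^2P+\Big(a-\frac{br}{q}\Big)^2 .
\]
By the identity \eqref{eq:squares} with $z=r$, this equals the right side of \eqref{eq:codeW}. The triangle inequality proves \eqref{eq:codeW}.

\paragraph{Part III: Noise levels above $t_0$.} Fix $t>t_0$. Apply Theorem~\ref{thm:sandwich} with $\mu_{t_0}$ in place of $\mu$, noise variance $t-t_0$ and resolution $\delta_n$. For large $n$, the effective variance of $\mu_{t_0}$ at this resolution is at least $(q-\delta_n)^2$. The second term of the maximum in \eqref{eq:sandwich} tends to zero. Therefore
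\[
\limsup J(t)\le\frac1{q^2+t-t_0}=\frac1{V+t}.
\]
On the other hand, $J(t)\ge1/(\V_\pi+t)\ge1/(V+t)$. This proves $\V_\pi\to V$ and the second line of \eqref{eq:jump}. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

Fix $a,\sigma>0$, and put $r=\sqrt{a^2+\sigma^2}$, $\rho=r-a$ and $x=\rho/r$. Take $\delta>\rho^2/(r+\rho)$ and $b=a+\delta$. Then $(r-b)^2<b(b-a)$, so $\Delta<\delta$. The priors of Theorem~\ref{thm:exact}(ii) satisfy $\T(\sigma^2)\to\sigma^4/r^2$ and $\liminf\sqrt{\Sp(\delta)}\ge b-\Delta>a$. For large $n$, their training error therefore exceeds the first term of the maximum in \eqref{eq:sandwich}. Any constant that can replace $4$ must then be at least $\sigma^4/(r^3\delta)$. As $\delta\downarrow\rho^2/(r+\rho)$, this tends to $(1+x)(2-x)^2$, by the identity in \eqref{eq:cubic}. The latter tends to $4$ as $\sigma/a\to0$.

For the lower bound, use Proposition~\ref{prop:code} with $a=0$ and $t_0/(V+t_0)=u$. Lemma~\ref{lem:compress}, with $U$ the codeword and $D=0$, gives $\limsup(\sqrt{\Sp(\sigma)}+\sigma)^2\le\sigma^2/u$. So the lower bound in \eqref{eq:sandwich} is at least $(u-o(1))\sigma^2$. For $\sigma^2>t_0$, we have $\T(\sigma^2)/\sigma^2\to\sigma^2/(V+\sigma^2)$. Let $\sigma^2\downarrow t_0$ slowly with $n$. \qed

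\section{Proofs for Section~\ref{sec:flow}}

\subsection{Proof of Proposition~\ref{prop:reversal}}

Let $S\sim\mu$, and let $B$ be an independent standard Brownian motion in $\R^n$. Put $Y_s=S+B_s$ and $g_s=\nabla\log p_s(Y_s)$, and let $\mathcal G_s$ be the $\sigma$-field generated by $(Y_u)_{u\ge s}$. Since $\E\|g_s\|^2=nJ(s)\le n/s$, the integral $G=\int_0^tg_s\de s$ converges absolutely, both almost surely and in $L^2$.

\paragraph{Part I: The second moment of $G$.} The field $\mathcal G_s$ is generated by $Y_s$ and the increments of $B$ after time $s$. These increments are independent of $(S,B_s)$, so Tweedie's formula gives $\E[B_s\mid\mathcal G_s]=-sg_s$. For $0\le x\le s$, the bridge variable $B_x-(x/s)B_s$ is centered and independent of $\mathcal G_s$. Hence $\E[B_x\mid\mathcal G_s]=-xg_s$. Since $\mathcal G_s\subset\mathcal G_x$, it follows that
\begin{equation}\label{eq:mart}
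\E[g_x\mid\mathcal G_s]=g_s\quad(0<x\le s),\qquad \E[Y_x-Y_s\mid\mathcal G_s]=(s-x)g_s\quad(0\le x\le s).
\end{equation}
In particular, $\E\langle g_x,g_s\rangle=nJ(s)$ for $0<x\le s$, and
\[
\frac1n\E\|G\|^2=2\int_0^t\!\!\int_0^sJ(s)\de x\de s=2\int_0^tsJ(s)\de s .
\]

\paragraph{Part II: The law of $S-G$.} For $0\le u\le t$, define
\[
M_u=Y_{t-u}-Y_t-\int_{t-u}^tg_s\de s .
\]
By \eqref{eq:mart}, $M$ is a continuous martingale for the increasing filtration $(\mathcal G_{t-u})_{0\le u\le t}$, with $M_0=0$. It differs from $B_{t-u}-B_t$ by a continuous process of finite variation, so its quadratic covariation is $uI_n$. By L\'evy's characterization, $M_t\sim\N(0,tI_n)$, and $M_t$ is independent of $\mathcal G_t$. Therefore $S-G=Y_t+M_t$ has law $\mu_{2t}$. The pair $(S,S-G)$ is a coupling of $\mu$ and $\mu_{2t}$, and Part~I gives its cost. \qed

\subsection{Proof of Proposition~\ref{prop:pointwise}}

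For (i), each $p_t$ is log-concave by Pr\'ekopa's theorem. With Lemma~\ref{lem:heat}(a), this gives $0\preceq-\nabla^2\log p_t\preceq I_n/t$. Lemma~\ref{lem:heat}(a,e) then yields $-J'(t)\le J(t)/t$. So $\T(t)/t=tJ(t)$ is nondecreasing, and $\Tb(t)\le\T(t)$. Apply \eqref{eq:average}.

For (ii), suppose first that $\Sp(\delta)\ge c\,\delta^{8/\beta-2}$ for some $c>0$ and all small $\delta$. Taking $\delta=\sigma^{\beta/2}$ in the definition of $\Kp$ gives $\T(\sigma^2)\le\Kp(\sigma^2)\le(c^{-1}+4)\sigma^\beta$.

Conversely, suppose that $\T(\sigma^2)=O(\sigma^\beta)$. By \eqref{eq:average}, $\Kp(\sigma^2)<C\sigma^\beta$ for some $C$ and all small $\sigma$. Given a small $\delta$, choose $\sigma$ with $C\sigma^\beta=4\delta^2$. Some $\delta'$ makes the expression in the definition of $\Kp(\sigma^2)$ smaller than $4\delta^2$. Then $\delta'<\delta$, and
\[
\sqrt{\Sp(\delta)}+\delta\ge\sqrt{\Sp(\delta')}+\delta'\ge\frac{\sigma^2}{2\delta}=\frac12\Big(\frac4C\Big)^{2/\beta}\delta^{4/\beta-1}.
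\]
Since $\beta>2$, we have $\delta=o(\delta^{4/\beta-1})$, and the claim follows. \qed

\end{document}
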